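# Sharp Sample Complexity of Multi-Component ℓ¹-TV Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ℓ¹-TV model recovers signals that are both sparse and gradient sparse by penalizing a weighted sum of the ℓ¹ norm and the total variation (TV). We determine how far it improves when the signal is split into $J$ components, each with its own pair of weights. Consider signals in $\mathbb R^n$ with at most $r$ nonzero entries and at most $s$ jumps, where $2\le s\le r\le n$. With the best signal-independent weights, the worst-case number of Gaussian measurements is, up to absolute constants and for every $J$,
$$\big(s\log(en/s)\big)^{1-1/J}\big(\sqrt{rs}\,\log(en/r)\big)^{1/J}.$$
In particular, about $\log(r/s)$ components attain the order $s\log(en/s)$, which no convex regularizer can improve. The upper bound is uniform over the class, is robust to noise, and needs no separation of the jumps.

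## 1 Introduction

Compressed sensing recovers a structured signal $x^*\in\mathbb R^n$ from data $y\in\mathbb R^m$, $m\ll n$, satisfying $\|y-Ax^*\|_2\le\epsilon$. The standard decoder is
$$\min_{x\in\mathbb R^n}f(x)\quad\text{s.t.}\quad\|Ax-y\|_2\le\epsilon,\tag{1.1}$$
with a convex regularizer $f$. Throughout, $A$ has independent standard Gaussian entries.

We first recall the two basic choices of $f$. The ℓ¹ norm recovers $r$-sparse signals from $O(r\log(en/r))$ measurements [6]. The total variation $\|x\|_{\rm TV}=\|Dx\|_1$, where $(Dx)_i=x_{i+1}-x_i$, is far less efficient. Cai and Xu [3] proved that it needs order $\sqrt{ns}$ measurements, up to a logarithmic factor, for the worst signals with $s$ jumps.

The two penalties are added in the fused lasso [16]:
$$(\ell^1\text{-TV}):\qquad f(x)=\lambda_1\|x\|_1+\lambda_2\|x\|_{\rm TV}.\tag{1.2}$$
Liu, Wang and Jin [12] studied the sampling number of (1.2) in terms of the two sparsity levels, that is, on the class
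$$\Sigma=\{x\in\mathbb R^n:\ \|x\|_0\le r,\ \|Dx\|_0\le s\}.$$
(They write $s_r,s_g$ for $r,s$.) They also called for further theory on combined regularizers.

The ratio $\lambda_2/\lambda_1$ is a length, so (1.2) is adapted to plateaus of one width. A signal in $\Sigma$ can have plateaus of many widths. This suggests the infimal convolution
$$(J\text{-component }\ell^1\text{-TV}):\qquad f(x)=\min_{x^1+\dots+x^J=x}\ \sum_{j=1}^J\big(\alpha_j\|x^j\|_1+\beta_j\|x^j\|_{\rm TV}\big),\tag{1.3}$$
with weights $\alpha_j,\beta_j\ge0$. The case $J=1$ is (1.2). For $\epsilon=0$, problem (1.1) remains a linear program. Assume $2\le s\le r\le n$ and put
$$M_J=\big(s\log(en/s)\big)^{1-1/J}\big(\sqrt{rs}\,\log(en/r)\big)^{1/J}.\tag{1.4}$$
Our contributions are the following.

- We give explicit weights for which $O(M_J)$ measurements recover all of $\Sigma$, robustly and stably. With $\lceil\log_4n\rceil$ components, weights that do not depend on $r$ or $s$ need only $O(s\log(en/s))$ measurements.
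- We prove that for every $J$ and all weights, some signal in $\Sigma$ needs $\Omega(M_J)$ measurements. Every convex regularizer needs $\Omega(s\log(en/s))$. Hence, for large $r/s$, order $\log(r/s)$ components are necessary and sufficient to reach the convex optimum.

We now relate these results to earlier work. For separated jumps, Genzel, März and Seidel [10] showed that TV needs only $O(s\log^2n)$ measurements. Without separation, the best convex guarantee known to us for all signals with $s$ jumps is $O(s\log^2(en/s))$, by ℓ¹ minimization in the Haar basis. The order $s\log(en/s)$ was reached by the nonconvex iteration of Xu and Fan [18]. We know of no earlier convex program that reaches it, and of no sample complexity analysis of (1.3) for $J\ge2$.

Several ingredients have precedents. Infimal convolutions of TV-type penalties go back to Chambolle and Lions [5]. Up to boundary terms, (1.3) is an atomic norm [6] generated by intervals. It is also a Kantorovich–Rubinstein norm of $Dx$ with concave cost, cf. [4], and its dual is a multiscale statistic, cf. [7]. Haar expansions and alternating test signals were used for TV in [3], and monotone cones in [11]. Lower bounds for combined norms were studied in [14]. The main new tool is Lemma 5.2, a variant of McShane's extension formula [13]. It reduces the subdifferential at an arbitrary step signal to the subdifferentials at constant signals.

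Section 2 collects notation and known facts. Section 3 states the recovery guarantee and Section 4 the lower bounds. The proofs are in Section 5, and Section 6 concludes.

## 2 Preliminaries

The letters $C,c,c'$ denote positive absolute constants, which may change between occurrences, and $g$ is a standard Gaussian vector. We write $[n]=\{1,\dots,n\}$. An interval is a set $(p,q]=\{p+1,\dots,q\}$. For an interval $I$, we write $z_I$ for the restriction of $z$, and $z(I)=\sum_{i\in I}z_i$. For a function $w$ on $\{0,\dots,n\}$, the vector $\nabla w$ has entries $w(i)-w(i-1)$.

We always assume that $2\le s\le r\le n$ are integers. Put
$$L_s=\log\frac{en}s,\qquad L_r=\log\frac{en}r,\qquad\gamma=\Big(\sqrt{\frac rs}\,\frac{L_r}{L_s}\Big)^{1/J},$$
so that $M_J=\gamma sL_s$. We have $1\le L_s/L_r\le1+\log(r/s)$, and $\log(1+t)\le t/4+2/3$ for $t\ge0$. Therefore
$$\tfrac14\log\tfrac rs-\tfrac23\le J\log\gamma\le\tfrac12\log\tfrac rs,\qquad\text{and in particular }\gamma\ge\tfrac12.\tag{2.1}$$

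**Definition 2.1.** The descent cone of a convex function $f$ at $x$ is $\mathcal D(f,x)=\bigcup_{t>0}\{u:f(x+tu)\le f(x)\}$. The Gaussian width of a cone $\mathbb K$ is $w(\mathbb K)=\mathbb E\sup\{\langle g,u\rangle:u\in\mathbb K,\ \|u\|_2=1\}$. The statistical dimension of a convex cone is $\delta(\mathbb K)=\mathbb E\|\Pi_{\mathbb K}g\|_2^2$, where $\Pi_{\mathbb K}$ is the projection onto the closure of $\mathbb K$.

For convex cones, $\delta(\mathbb K)\le w(\mathbb K)^2+1$ [1, Proposition 10.2], and
$$\|\Pi_{\mathbb K}z\|_2=\sup\{\langle z,u\rangle:u\in\mathbb K,\ \|u\|_2\le1\}.\tag{2.2}$$
This function of $z$ is 1-Lipschitz and positively homogeneous.

**Lemma 2.1.**

(a) [17, Proposition 3.3] For any cone $\mathbb K$ and $t>0$, with probability at least $1-e^{-t^2/2}$, every $u\in\mathbb K$ satisfies $\|Au\|_2\ge(\sqrt{m-1}-w(\mathbb K)-t)\|u\|_2$.

(b) [1, Theorem 7.1] If $\mathbb K$ is a convex cone and $m\le\delta(\mathbb K)/2$, then $\ker A$ contains a nonzero vector of $\mathbb K$ with probability at least $1-4e^{-c\delta(\mathbb K)}$.

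**Lemma 2.2** ([15, Chapter 1], [1]). Let $\mathbb K$ be the cone of nondecreasing vectors in $\mathbb R^\ell$. Then $\Pi_{\mathbb K}\nabla R=\nabla V$, where $V$ is the greatest convex minorant of $R$ on $\{0,\dots,\ell\}$. Moreover, $\delta(\mathbb K)=\sum_{i\le\ell}1/i\le\log(e\ell)$.

**Lemma 2.3** (see [2]). If $F_1,\dots,F_T$ are 1-Lipschitz, then $\mathbb E\max_iF_i(g)\le\max_i\mathbb EF_i(g)+\sqrt{2\log T}$. Also, $\mathbb E\max_{i\le T}|g_i|\ge c\sqrt{\log(eT)}$.

## 3 Recovery guarantee for multi-component ℓ¹-TV regularization

We use two choices of weights, each with its own sampling number $M$.

- **Tuned weights.** For any $J\ge1$, let $\rho=\max\{1,\gamma\}$ and
$$\alpha_j=\rho^{-j}\ \ (j<J),\qquad\alpha_J=\rho^{-J}L_r/L_s,\qquad\beta_j=\tfrac12\rho^{j-1},\qquad M=M_J.$$
- **Dyadic weights.** Let $J=\lceil\log_4n\rceil$, $\rho=2$ and
$$\alpha_j=\rho^{-j},\qquad\beta_j=\tfrac12\rho^{j-1},\qquad M=sL_s.$$

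The first theorem bounds the width of a single cone that contains all the descent cones at points of $\Sigma$.

**Theorem 3.1.** Let $f$ be given by (1.3) with tuned or dyadic weights, and let
$$\mathbb K=\{h\in\mathbb R^n:\ f(x+h)\le f(x)+\sqrt s\,\|h\|_2\ \text{ for some }x\in\Sigma\}.$$
Then $w(\mathbb K)^2\le CM$. In particular, $\delta(\mathcal D(f,x))\le CM$ for all $x\in\Sigma$.

**Remark 1.** The number $M_J$ interpolates geometrically between $\sqrt{rs}\,L_r$ and $sL_s$. A second component already replaces the factor $(r/s)^{1/2}$ by its square root. The last column below follows from (2.1).

| $J$ | 1 | 2 | 3 | $\ge\log(r/s)$ |
|---|---|---|---|---|
| $M_J/s$ | $(r/s)^{1/2}L_r$ | $(r/s)^{1/4}L_r^{1/2}L_s^{1/2}$ | $(r/s)^{1/6}L_r^{1/3}L_s^{2/3}$ | $\asymp L_s$ |

Theorem 3.1 and its proof give guarantees for recovery and for denoising.

**Theorem 3.2.** Let $f$ be as in Theorem 3.1.

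(a) If $m\ge CM$, then the following holds with probability at least $1-e^{-m/32}$. For all $x^*\in\mathbb R^n$, $\epsilon\ge0$ and $y$ with $\|y-Ax^*\|_2\le\epsilon$, every solution $\hat x$ of (1.1) satisfies
$$\|\hat x-x^*\|_2\le\frac{4\epsilon}{\sqrt m}+\frac2{\sqrt s}\inf_{x\in\Sigma}f(x^*-x).$$

(b) Let $x^*\in\Sigma$ and $y=x^*+\sigma g$. Let $\hat x$ minimize $\frac12\|y-x\|_2^2+C_0\sigma\sqrt{M/s}\,f(x)$, where $C_0$ is a suitable absolute constant. Then $\mathbb E\|\hat x-x^*\|_2^2\le C\sigma^2M$.

**Remark 2.** Since $f\le2\|\cdot\|_1$, part (a) includes the usual ℓ²/ℓ¹ stability estimate. With dyadic weights and $r=n$, part (b) gives the risk $O(\sigma^2s\log(en/s))$ for every signal with $s$ jumps. TV denoising attains this risk under a minimum length condition [11], but not in the worst case [8].

**Remark 3.** The model can be solved with the same operations as in [12]. Let $\mathcal S_a$ be soft thresholding and $\mathcal T_b$ the proximal map of $b\|\cdot\|_{\rm TV}$. The proximal map of $a\|\cdot\|_1+b\|\cdot\|_{\rm TV}$ is $\mathcal S_a\circ\mathcal T_b$ [9]. Hence the proximal gradient method for $\frac12\|Ax-y\|_2^2+\lambda f(x)$ updates all components in parallel by
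$$x^j\leftarrow\mathcal S_{t\lambda\alpha_j}\Big(\mathcal T_{t\lambda\beta_j}\big(x^j-tA^\top(A\textstyle\sum_ix^i-y)\big)\Big),\qquad t=1/(J\|A\|_2^2).$$
One iteration costs one product with $A$, one with $A^\top$, and $O(Jn)$ further operations.

## 4 Lower bounds on the sampling number

We begin with a benchmark for all convex regularizers. Its proof is a standard comparison argument.

**Theorem 4.1.** For every convex $f:\mathbb R^n\to\mathbb R$ there is $x\in\Sigma$ with $\delta(\mathcal D(f,x))\ge c\,sL_s$.

The next theorem shows that the tuned weights are optimal for each $J$, including both logarithmic factors.

**Theorem 4.2.** Let $J\ge1$, and let $f$ be given by (1.3) with arbitrary weights $\alpha_j,\beta_j\ge0$. There is $x^*\in\Sigma$, depending on the weights, with
$$\delta(\mathcal D(f,x^*))\ge cM_J.$$
If $m\le cM_J/2$, $\epsilon=0$ and $y=Ax^*$, then with probability at least $1-4e^{-c'M_J}$ the signal $x^*$ is not the unique solution of (1.1).

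**Remark 4.** Theorems 3.1 and 4.2 give
$$cM_J\le\inf_{\alpha,\beta}\ \sup_{x\in\Sigma}\delta(\mathcal D(f,x))\le CM_J,$$
uniformly in $n,r,s,J$. For $J\ge\log(r/s)$ this matches Theorem 4.1. Conversely, suppose that some weights achieve $\sup_{x\in\Sigma}\delta(\mathcal D(f,x))\le BsL_s$ with $B\ge1$. Then $\gamma\le CB$, and (2.1) forces
$$J\ge\frac{\frac14\log(r/s)-\frac23}{\log(CB)}.$$

**Remark 5.** The upper bound $\Phi(s_r,s_g)$ in [12, Theorem 3.1] conflicts with these lower bounds, and it cannot hold as stated. For $\lambda_1=\lambda_2$ and $s_r,s_g=o(n)$, one has
$$\frac\Phi n\to1-\frac{6(1+\sqrt2)^2}{11\pi}<0,$$
whereas a statistical dimension is nonnegative. The cause is [12, Lemma 6.2]. The expectation of $(\operatorname{sign}g_{i+1}-\operatorname{sign}g_i)\operatorname{sign}(g_{i+1}-g_i)$ is stated there to be $0$, but it equals $1$. Our proofs do not use any result of [12].

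## 5 Technical proofs

Throughout this section, let
$$\omega(0)=0,\qquad\omega(\ell)=\min_j(\alpha_j\ell+2\beta_j)\quad(\ell>0).$$
The indicator of an interval $I$ satisfies $f(\mathbf 1_I)\le\omega(|I|)$. The function $\omega$ is nondecreasing and concave on $[0,\infty)$. Hence $\omega(\ell)/\ell$ is nonincreasing, and
$$\omega(u+v)-\omega(u)\ \text{ is nonincreasing in }u\ge0\text{ for each }v\ge0.\tag{5.1}$$

### 5.1 Proof of Theorem 3.1

The strategy is to approximate $g$ by a multiple of a subgradient. Lemma 5.2 reduces this task to single blocks. Lemma 5.3 removes long zero blocks and treats the two ends of the signal. Lemma 5.4 solves the problem on one block for vectors with small interval sums, and Lemma 5.5 shows that $g$ is close to such a vector.

In any dimension $d$, define
$$\mathbb B_d=\{\xi\in\mathbb R^d:|\xi(I)|\le\omega(|I|)\text{ for all intervals }I\},\qquad\mathbb F_d=\{\xi\in\mathbb B_d:\xi([d])=\omega(d)\}.$$
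The set $\mathbb F_d$ contains the constant vector with entries $\omega(d)/d$. Let $\phi(u)=\max_{\xi\in\mathbb B_d}\langle\xi,u\rangle$, so that $\partial\phi(u)$ is the set of maximizers. With $\|u\|_{{\rm TV}_0}=|u_1|+\|u\|_{\rm TV}+|u_d|$, we have
$$\phi(u)=\min_{u^1+\dots+u^J=u}\sum_j\big(\alpha_j\|u^j\|_1+\beta_j\|u^j\|_{{\rm TV}_0}\big).\tag{5.2}$$
Indeed, slicing a vector along its level sets gives $u=\sum_Ic_I\mathbf 1_I$ with $\|u\|_1=\sum|c_I||I|$ and $\|u\|_{{\rm TV}_0}=2\sum|c_I|$. So the dual ball of the $j$th norm in (5.2) is described by $|\xi(I)|\le\alpha_j|I|+2\beta_j$. The dual ball of an infimal convolution is the intersection of the dual balls, which here is $\mathbb B_d$.

We first record the properties of the weights that are needed.

**Lemma 5.1.** For tuned or dyadic weights, put $\alpha=\alpha_J$, $K=\lceil\rho^{J-1}/\alpha\rceil$ and $\mu=\rho L_s$. Then $s\mu\le2M$, $\alpha^2\le s/r$ and $\alpha^2K\le2$. For all $\ell\ge1$,

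(i) $\alpha\ell\le\omega(\ell)\le\alpha(\ell+K)$;

(ii) $\omega(\ell)\le2\sqrt\ell+\alpha\ell$;

(iii) $\ell\log\big(e+\frac n{s\mu\ell}\big)\le\mu\,\omega(\ell)^2$.

*Proof.* For tuned weights, $\gamma\le\rho\le2\gamma$ gives $s\mu\le2M$ and $\alpha^2\le s/r$. For dyadic weights, $s\mu=2M$ and $\alpha^2\le1/n$. In both cases $\alpha\le\rho^{-J}$, so $\alpha^2K\le2\alpha\rho^{J-1}\le2$.

Part (i) holds because $\alpha=\min_j\alpha_j$ and $2\beta_J\le\alpha K$. For (ii), use the index $j<J$ if $\rho^{2j-2}\le\ell\le\rho^{2j}$, and the index $J$ if $\ell\ge\rho^{2J-2}$.

The left side of (iii) is at most $\ell\log(e+n/s)\le2\ell L_s$. Whenever $\alpha_j=\rho^{-j}$, the AM–GM inequality gives $\mu(\alpha_j\ell+2\beta_j)^2\ge4\ell L_s$. It remains to treat the index $J$ for tuned weights. There $\alpha=L_r/(\mu\rho^{J-1})$, so $r/s\le\alpha^{-2}\le\mu^2\rho^{2J-2}$. Consequently
$$\frac{\mu(\alpha\ell+\rho^{J-1})^2}{\ell}\ge2L_r+\frac{\mu\rho^{2J-2}}\ell\ge L_r+\frac r{s\mu\ell}\ge\log\Big(e+\frac n{s\mu\ell}\Big).$$
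The last step uses $e+(n/r)t\le(en/r)e^t$ for $t\ge0$. ∎

For a family $\mathcal Q$ of disjoint intervals, define
$$\Delta_{\mathcal Q}(z)^2=\sum_{G\in\mathcal Q}\Big(\operatorname{dist}^2(z_G,\mathbb F_{|G|})+\operatorname{dist}^2(-z_G,\mathbb F_{|G|})\Big).$$
The constraints defining $\partial\phi(x)$ couple all the blocks of $x$. The next lemma shows that the blocks can nevertheless be treated separately.

**Lemma 5.2.** Let $\mathcal P$ be a partition of $[d]$ into intervals, called blocks, on each of which $x\in\mathbb R^d$ is constant. Then
$$\operatorname{dist}(z,\partial\phi(x))\le\Delta_{\mathcal P}(z)\qquad\text{for all }z\in\mathbb R^d.$$

*Proof.* Define $\xi^\pm\in\mathbb R^d$ by letting $\xi^\pm_G$ be the point of $\pm\mathbb F_{|G|}$ nearest to $z_G$. It suffices to find $\xi\in\partial\phi(x)$ such that each $\xi_i$ lies between $\xi_i^-$ and $\xi_i^+$. In that case
$$\|\xi-z\|_2^2\le\|\xi^+-z\|_2^2+\|\xi^--z\|_2^2=\Delta_{\mathcal P}(z)^2.$$

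Call a function $w$ *admissible* on a set of integers if $|w(p)-w(q)|\le\omega(|p-q|)$ there. Maxima and minima of admissible functions are admissible. Let $\mathbb S\subset\{0,\dots,d\}$ consist of the endpoints $b_0,b_1$ of all blocks $(b_0,b_1]$.

For such a block and $b_0\le p\le b_1$, put
$$F_0(p)=\xi^-((b_0,p]),\qquad F_1(p)=-\xi^+((p,b_1]).$$
Both functions are admissible on $\{b_0,\dots,b_1\}$. They satisfy $F_i(b_i)=0$ and $F_i(b_{1-i})=-\omega(b_1-b_0)$. For $a\in\mathbb S$, define on this range
$$\Gamma_a(p)=\max_{i=0,1}\big\{\omega(|b_i-a|)+F_i(p)\big\}.$$
We claim that
$$\max_{i=0,1}\big\{\omega(|b_i-a|)-\omega(|b_i-p|)\big\}\le\Gamma_a(p)\le\omega(|p-a|).\tag{5.3}$$
The lower bound follows from the admissibility of $F_i$. For the upper bound we may assume $a\le b_0$, since the case $a\ge b_1$ is its mirror image. By admissibility and (5.1),
$$F_0(p)\le\omega(b_1-p)-\omega(b_1-b_0)\le0,$$
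$$F_1(p)\le\omega(p-b_0)-\omega(b_1-b_0)\le\omega(p-a)-\omega(b_1-a).$$
This proves (5.3). In particular $\Gamma_a(p)=\omega(|p-a|)$ for $p\in\mathbb S$, so the definitions on adjacent blocks agree.

Next we show that $\Gamma_a$ is admissible on $\{0,\dots,d\}$, that is, $\Gamma_a(q)-\Gamma_a(p)\le\omega(|q-p|)$ for all $p,q$. Let $b_0\le p\le b_1$, and again assume $a\le b_0$. The inequality is clear for $b_0\le q\le b_1$. In the remaining cases we use (5.3).

- If $q>b_1$, the difference is at most $\omega(q-a)-\omega(b_1-a)+\omega(b_1-p)$. By (5.1) this is at most $\omega(q-p)$.
- If $a\le q<b_0$, it is at most $\omega(q-a)-\omega(b_0-a)+\omega(p-b_0)\le\omega(p-q)$.
- If $q<a$, then $\Gamma_a(p)\ge\omega(b_1-a)-\omega(b_1-p)\ge0$ and $\Gamma_a(q)\le\omega(a-q)\le\omega(p-q)$.

Finally, take any $\xi^0\in\partial\phi(x)$, put $w^0(p)=\xi^0((0,p])$, and set
$$w(p)=\min_{a\in\mathbb S}\{w^0(a)+\Gamma_a(p)\},\qquad\xi=\nabla w.$$
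Then $w$ is admissible, so $\xi\in\mathbb B_d$. Since $w^0$ is admissible, $w=w^0$ on $\mathbb S$. Thus $\xi$ and $\xi^0$ have the same block sums, and $\xi\in\partial\phi(x)$.

On each block, $w$ is built by maxima and minima from functions of the form $F_0+\text{const}$ and $F_1+\text{const}$. These have increments $\xi_i^-$ and $\xi_i^+$. Maxima and minima preserve upper and lower bounds on increments, so $\xi_i$ lies between these two values. ∎

Call a block of $\mathcal P$ *idle* if $x$ vanishes on it and its length is at least $6K$. Its first $2K$ indices and its last $2K$ indices form its two *margins*, and the rest is its *core*. Let $\mathcal Q$ consist of all margins and all blocks that are not idle.

**Lemma 5.3.** Let $x\in\mathbb R^n$ be constant on the blocks of $\mathcal P$. Let $z\in\frac12\mathbb B_n$ satisfy $z([n])=0$. Then for all $h\in\mathbb R^n$,
$$\langle z,h\rangle\le2\big(f(x+h)-f(x)\big)+\big(\Delta_{\mathcal Q}(z)+\Delta_{\mathcal Q}(0)\big)\|h\|_2.\tag{5.4}$$

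*Proof.* We first prove (5.4) with $\phi$ in place of $f$, in any dimension $d$ and for any $z\in\mathbb B_d$.

Subgradients can be glued as follows. Let $H_1,H_2,\dots$ be intervals that cover the support of $x$, with at least $2K$ indices between any two of them. Let $\zeta$ vanish outside these intervals and satisfy $\zeta_{H_i}\in\partial\phi(x_{H_i})$. If an interval $I$ meets at most one $H_i$, then $|\zeta(I)|\le\omega(|I|)$. If it meets $k\ge2$ of them, then $|I|\ge\sum_i|I\cap H_i|+2K(k-1)$, and Lemma 5.1(i) gives
$$|\zeta(I)|\le\alpha\Big(\sum_i|I\cap H_i|+kK\Big)\le\alpha|I|\le\omega(|I|).$$
So $\zeta\in\mathbb B_d$. Also $\phi(x)\le\sum_i\phi(x_{H_i})=\langle\zeta,x\rangle$. Hence $\zeta\in\partial\phi(x)$.

We glue twice. First take the maximal intervals in the complement of the cores, and apply Lemma 5.2 to $z$ on each of them. This gives $\zeta'\in\partial\phi(x)$ that vanishes on the cores and is within distance $\Delta_{\mathcal Q}(z)$ of $z$ on their complement.

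Next take the cores, together with the maximal intervals in the complement of the idle blocks. On a core we use $z$ itself, which is a subgradient at $0$. On the other intervals we apply Lemma 5.2 to the zero vector. This gives $\zeta''\in\partial\phi(x)$ that equals $z$ on the cores and has norm at most $\Delta_{\mathcal Q}(0)$ on their complement.

It follows that $\|z-\zeta'-\zeta''\|_2\le\Delta_{\mathcal Q}(z)+\Delta_{\mathcal Q}(0)$. The subgradient inequality now yields (5.4) for $\phi$.

To pass to $f$, let $u^{[k]}\in\mathbb R^{kn}$ be the concatenation of $k$ copies of $u$, with every second copy reversed. Restricting a decomposition in (5.2) to each copy gives $\phi(u^{[k]})\ge kf(u)$. Reflecting an optimal decomposition of $u$ gives $\phi(u^{[k]})\le kf(u)+O(1)$ as $k\to\infty$. Since $z([n])=0$, a sum of $z^{[k]}$ over an interval reduces to at most two sums of $z$ over intervals that are no longer. Hence $z^{[k]}\in\mathbb B_{kn}$.

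Apply the inequality for $\phi$ to $x^{[k]},z^{[k]},h^{[k]}$ and the reflected partition. The sets $\mathbb F_\ell$ are invariant under reversal, so both $\Delta$ terms are multiplied by $\sqrt k$, as is $\|h\|_2$. Divide by $k$ and let $k\to\infty$. ∎

Let $\mathbb M_\ell\subset\mathbb R^\ell$ be the cone of vectors that are nondecreasing on the first $\lfloor\ell/2\rfloor$ indices and nonincreasing on the remaining ones.

**Lemma 5.4.** If $z\in\frac18\mathbb B_\ell$, then
$$\operatorname{dist}(z,\mathbb F_\ell)\le2\omega(\ell)/\sqrt\ell+\|\Pi_{\mathbb M_\ell}z\|_2.$$

*Proof.* Put $\kappa=\omega(\ell)/\ell$ and $\theta=\max_{v\in\{0,\dots,\ell\}}(\omega(v)-2\kappa v)\ge0$. On $\{0,\dots,\ell\}$ define
$$Z(p)=z((0,p]),\qquad Y(p)=\min_q\big\{Z(q)+\tfrac\kappa4|p-q|\big\},\qquad R=Z-Y.$$
Then $\|\nabla Y\|_\infty\le\kappa/4$ and $0\le R\le\theta/8$. Therefore
$$|R(p)-R(q)|\le\psi(|p-q|),\qquad\psi(v):=\tfrac18\min\{\omega(v)+2\kappa v,\ \theta\}.$$
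The function $\psi$ is concave and nondecreasing, with $\psi(0)=0$. We claim that
$$2\psi(v)\le\omega(v)-\kappa v\qquad(1\le v\le\ell/2).\tag{5.5}$$
The right side is nonnegative, so we may assume $\theta>0$. If $\omega(v)\ge2\kappa v$, then $\omega(v)+2\kappa v\le4(\omega(v)-\kappa v)$, and (5.5) follows. Otherwise a point $v_0$ attaining $\theta$ satisfies $\omega(v_0)/v_0>2\kappa>\omega(v)/v$, so $v_0<v$. The concave function $\omega(u)-\kappa u$ is at least $\theta$ at $v_0$ and vanishes at $\ell$. It is therefore at least $\theta/2$ at $v$, which proves (5.5).

Let $k=\lfloor\ell/2\rfloor$. Let $V$ be the greatest convex minorant of $R$ on $\{0,\dots,k\}$ and its least concave majorant on $\{k,\dots,\ell\}$. Then $V=R$ at $0$, $k$ and $\ell$.

On each half, $|V(p)-V(q)|\le\psi(|p-q|)$. To see this on the first half, note that $R(0)-\psi(\cdot)$ and $R(k)-\psi(k-\cdot)$ are convex minorants of $R$. Thus $V(v)-V(0)\ge-\psi(v)$ and $V(k)-V(k-v)\le\psi(v)$. By convexity, every increment of $V$ over a length $v$ lies between these two. The second half is analogous.

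Put $P=R-V$ and $\xi=\kappa\mathbf 1+\nabla P$, so that $\xi([\ell])=\omega(\ell)$. For $p<q$ and $v=q-p$ we have $\xi((p,q])=\kappa v+P(q)-P(p)$.

- If $p\le k\le q$, then $P(q)\le0\le P(p)$, so $\xi((p,q])\le\kappa v\le\omega(v)$.
- Otherwise $p$ and $q$ lie in one half and $v\le\ell/2$. By (5.5), $\xi((p,q])\le\kappa v+2\psi(v)\le\omega(v)$.
- In both cases, $\xi((p,q])\ge\kappa v-3\psi(v)\ge-\omega(v)$.

Hence $\xi\in\mathbb F_\ell$. We have $\xi-z=\kappa\mathbf 1-\nabla Y-\nabla V$, and $\nabla V=\Pi_{\mathbb M_\ell}(z-\nabla Y)$ by Lemma 2.2. Consequently
$$\|\xi-z\|_2\le\kappa\sqrt\ell+2\|\nabla Y\|_2+\|\Pi_{\mathbb M_\ell}z\|_2\le2\kappa\sqrt\ell+\|\Pi_{\mathbb M_\ell}z\|_2.\qquad∎$$

**Lemma 5.5.** There is a random vector $z$, defined jointly with $g$, such that $z([n])=0$, $z\in C\sqrt\mu\,\mathbb B_n$ and $\mathbb E\|g-z\|_2^2\le6s\mu$.

*Proof.* Let $N=s\mu$. Extend $g$ by independent Gaussians to a length $n'\in[n,2n)$ that is a power of two. The orthonormal Haar basis consists of a constant vector and, for each $d\in\{2,4,\dots,n'\}$, of $n'/d$ wavelets with disjoint supports of length $d$.

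Define $\tilde z$ by deleting the constant coefficient of $g$ and clipping the coefficients at length $d$ to $[-t_d,t_d]$. Here
$$t_d=2\sqrt{\log_+\eta_d},\qquad\eta_d=\frac{n'}{Nd},\qquad\log_+=\max\{\log,0\}.$$
Since $\mathbb E(|g_1|-t)_+^2\le e^{-t^2/2}$,
$$\mathbb E\|g-\tilde z\|_2^2\le1+N\sum_d\min\{\eta_d,\eta_d^{-1}\}\le1+4N.$$

Let $I$ be an interval of length $\ell$. At most two wavelets of each length $d$ have a nonzero sum over $I$, and each such sum has modulus at most $\min\{d,\ell\}/\sqrt d$. Moreover,
$$t_d\le2\sqrt{\log_+(n'/(N\ell))}+2\sqrt{\log_+(\ell/d)}.$$
Summing over dyadic $d$ and using Lemma 5.1(iii), we get
$$|\tilde z(I)|\le2\sqrt\ell\sum_dt_d\min\Big\{\sqrt{\tfrac d\ell},\sqrt{\tfrac\ell d}\Big\}\le C\sqrt{\ell\log\big(e+\tfrac n{N\ell}\big)}\le C\sqrt\mu\,\omega(\ell).$$

Let $z$ be the restriction of $\tilde z$ to $[n]$, minus its mean. Since $\ell\omega(n)/n\le\omega(\ell)$, centering at most doubles the last bound. It adds at most $1$ to the mean squared error. ∎

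**Proof of Theorem 3.1.** Let $x\in\Sigma$, and let $\mathcal P$ consist of its maximal constant intervals. The associated family $\mathcal Q$ has at most $2(s+1)\le3s$ members, of total length at most $r+6K(s+1)$. By Lemma 5.1,
$$W^2:=\sum_{G\in\mathcal Q}\frac{\omega(|G|)^2}{|G|}\le\sum_{G\in\mathcal Q}\big(8+2\alpha^2|G|\big)\le24s+2s+24(s+1)\le64s.$$
Define $U_x(u)=\big(\sum_{G\in\mathcal Q}\|\Pi_{\mathbb M_{|G|}}u_G\|_2^2\big)^{1/2}$. This function is 1-Lipschitz and positively homogeneous.

Take $z$ from Lemma 5.5. Let $\tau=C_1\sqrt{M/s}$, with an absolute constant $C_1$ so large that $z/\tau\in\frac18\mathbb B_n$. The constant vectors in $\mathbb F_{|G|}$ give $\Delta_{\mathcal Q}(0)\le\sqrt2\,W$. Lemma 5.4 gives
$$\Delta_{\mathcal Q}(z/\tau)\le2\sqrt2\,W+\big(U_x(z)+U_x(-z)\big)/\tau.$$
Apply Lemma 5.3 to $z/\tau$, and then replace $z$ by $g$. For all $x\in\Sigma$ and $h\in\mathbb R^n$ we obtain
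$$\langle g,h\rangle\le2\tau\big(f(x+h)-f(x)\big)+\Lambda_x\|h\|_2,\tag{5.6}$$
where
$$\Lambda_x=40\tau\sqrt s+3\|g-z\|_2+U_x(g)+U_x(-g).$$

The members of $\mathcal Q$ have at most $6s$ nonempty halves, of total length at most $n$. Lemma 2.2 and the inequality $\log(e\ell)\le\log(n/s)+\ell s/n$ give
$$\mathbb E\,U_x(g)^2\le6sL_s.\tag{5.7}$$
The function $U_x$ depends only on the jump set of $x$ and on which blocks are zero. So at most $(en/s)^s2^{s+1}\le e^{3sL_s}$ such functions occur. By Lemma 2.3,
$$\mathbb E\max_{x\in\Sigma}U_x(\pm g)\le5\sqrt{sL_s}.$$
Since $sL_s\le s\mu\le2M$, it follows that $\mathbb E\max_{x\in\Sigma}\Lambda_x\le C\sqrt M$.

The set $\mathbb K$ is a cone, because $\Sigma$ is a cone and $f$ is homogeneous. By (5.6),
$$w(\mathbb K)\le2\tau\sqrt s+\mathbb E\max_{x\in\Sigma}\Lambda_x\le C\sqrt M.$$
The last assertion of the theorem follows from $\mathcal D(f,x)\subset\mathbb K$. ∎

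### 5.2 Proof of Theorem 3.2

**Part (a).** Apply Lemma 2.1(a) with $t=\sqrt m/4$. If $m\ge CM$, then with probability at least $1-e^{-m/32}$ we have $\|Ah\|_2\ge\frac12\sqrt m\,\|h\|_2$ for all $h\in\mathbb K$.

Let $h=\hat x-x^*$ and $x\in\Sigma$. Since $f(\hat x)\le f(x^*)$,
$$f(x+h)\le f(\hat x)+f(x-x^*)\le f(x)+2f(x^*-x).$$
Thus either $\|h\|_2\le2f(x^*-x)/\sqrt s$, or $h\in\mathbb K$. In the second case, $\|Ah\|_2\le2\epsilon$ gives $\|h\|_2\le4\epsilon/\sqrt m$.

**Part (b).** Take $C_0=2C_1$ and $h=\hat x-x^*$. The optimality condition reads $\sigma g-h\in2\tau\sigma\,\partial f(\hat x)$. Together with (5.6), it gives
$$\|h\|_2^2\le\sigma\langle g,h\rangle-2\tau\sigma\big(f(x^*+h)-f(x^*)\big)\le\sigma\Lambda_{x^*}\|h\|_2.$$
Lemma 5.5 and (5.7) give $\mathbb E\Lambda_{x^*}^2\le CM$. ∎

### 5.3 Proof of Theorem 4.1

Both lower bounds rest on the same family of competitors. Let $N,\ell$ be positive integers with $N\ell\le n$. Let $\mathbb V(N,\ell)$ be the set of unit vectors that equal $\pm(N\ell)^{-1/2}$ on each of $N$ of the intervals $((i-1)\ell,i\ell]\subset[n]$ and vanish elsewhere.

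**Lemma 5.6.** Let $f$ be convex and $\|x\|_2=1$. If $f(v)\le f(x)$ for all $v\in\mathbb V(N,\ell)$, then
$$\delta(\mathcal D(f,x))\ge cN\log\frac{en}{N\ell}.$$

*Proof.* Each vector $(v-x)/2$ lies in $\mathcal D(f,x)$ and in the unit ball. By (2.2) and Jensen's inequality,
$$\delta(\mathcal D(f,x))^{1/2}\ge\tfrac12\mathbb E\max_v\langle g,v\rangle.$$
Form $N$ disjoint groups of $\lfloor n/(N\ell)\rfloor$ intervals, and choose the best interval and sign in each group. By Lemma 2.3, the expectation is at least $c\sqrt{N\log(en/(N\ell))}$. ∎

**Proof of Theorem 4.1.** Let $N=\lfloor s/2\rfloor\ge s/3$. Then $\mathbb V(N,1)\subset\Sigma$. Apply Lemma 5.6 to a maximizer of $f$ on this finite set. ∎

### 5.4 Proof of Theorem 4.2

We test the $J$ components at $J+1$ length scales. One component must be the cheapest at two consecutive scales. At the geometric mean of these scales it is then too cheap, which produces many descent directions.

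If $\gamma<200$, the bound on $\delta$ follows from Theorem 4.1. So assume $\gamma\ge200$.

**Step 1: the scales.** Put
$$q_0=\frac\gamma e\,\frac{L_s}{L_r},\qquad q_i=\frac\gamma e\,\frac Ji\quad(1\le i<J),\qquad b_0=\frac rs,\qquad b_{i+1}=\frac{b_i}{q_i^2}.$$
Each $q_i$ is at least $\gamma/e\ge\max\{48,\sqrt\gamma\}$. Moreover,
$$\prod_{i<J}q_i=\sqrt{\frac rs}\,\frac{J^J}{e^JJ!}\le\sqrt{\frac rs}.$$
Hence $1\le b_J<\dots<b_0$. By (2.1), $L_r+J\log\gamma\ge L_s/4$. For $1\le i<J$ this gives
$$\log\frac{en}{sb_i}\ge L_r+i\log\gamma\ge\frac{iL_s}{4J}.$$
For $i=0$ the logarithm equals $L_r$. Therefore
$$sq_i\log\frac{en}{sb_i}\ge\frac{M_J}{4e}\qquad(0\le i<J).\tag{5.8}$$

**Step 2: a cheap scale.** Let $\vartheta(b)=\omega(b)/\sqrt b$. The monotonicity of $\omega(b)$ and of $\omega(b)/b$ gives
$$\vartheta(b)/\sqrt2\le\vartheta(\lfloor b\rfloor)\le\sqrt2\,\vartheta(b)\qquad(b\ge1).$$
Some index $j$ attains the minimum defining $\omega$ at two of the points $b_0,\dots,b_J$. The set where it attains the minimum is convex, so it does so at two consecutive points $b_{i+1},b_i$.

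Put $\Theta=\max\{\vartheta(b_i),\vartheta(b_{i+1})\}$. Then $\alpha_j\sqrt{b_i}\le\Theta$ and $2\beta_j/\sqrt{b_{i+1}}\le\Theta$. At the geometric mean $b_i/q_i=q_ib_{i+1}$, it follows that $\vartheta\le2\Theta/\sqrt{q_i}$.

Take $\ell=\lfloor b_i/q_i\rfloor\ge1$ and $N=\lfloor sq_i/96\rfloor$. Since $sq_i\ge96$, we have $N\ge sq_i/192$. Also $N\ell\le sb_i\le n$. By the triangle inequality, every $v\in\mathbb V(N,\ell)$ satisfies
$$f(v)\le\sqrt N\,\vartheta(\ell)\le\Theta\sqrt{8N/q_i}\le\Theta\sqrt{s/12}.\tag{5.9}$$

**Step 3: an expensive signal.** Choose $a\in\{\lfloor b_i\rfloor,\lfloor b_{i+1}\rfloor\}$ with $\vartheta(a)\ge\Theta/\sqrt2$. Let $k=2\lfloor s/2\rfloor\ge2s/3$. Let $x$ equal $+1$ and $-1$ alternately on the first $k$ consecutive intervals of length $a$, and $0$ afterwards. It has at most $k\le s$ jumps and $ka\le r$ nonzero entries, so $x\in\Sigma$.

The partial sums of $x$ lie in $[0,a]$, and its total sum is zero. Summation by parts gives $|\langle x,u\rangle|\le a\|u\|_{\rm TV}$, and clearly $|\langle x,u\rangle|\le\|u\|_1$. Thus for every index $j'$ and every $u$,
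$$\alpha_{j'}\|u\|_1+\beta_{j'}\|u\|_{\rm TV}\ge\Big(\alpha_{j'}+\frac{\beta_{j'}}a\Big)|\langle x,u\rangle|\ge\frac{\omega(a)}{2a}\langle x,u\rangle.$$
Summing over the components of any decomposition of $x$ gives $f(x)\ge k\omega(a)/2$. The unit vector $x^*=x/\sqrt{ka}\in\Sigma$ therefore satisfies
$$f(x^*)\ge\tfrac12\sqrt k\,\vartheta(a)\ge\Theta\sqrt{s/12}.\tag{5.10}$$

By (5.9) and (5.10), Lemma 5.6 applies to $x^*$. Together with (5.8), it yields
$$\delta(\mathcal D(f,x^*))\ge c\,sq_i\log\frac{en}{sb_i}\ge cM_J.$$

For either range of $\gamma$, the statement on the failure of recovery now follows from Lemma 2.1(b). ∎

## 6 Conclusion and discussions

For $2\le s\le r\le n$, we have determined the worst-case Gaussian sample complexity of the optimally weighted $J$-component ℓ¹-TV model up to absolute constants. The polynomial loss of the ℓ¹-TV model comes from using a single ratio of weights. Logarithmically many ratios remove it and give a convex program of optimal order.

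**Combination of regularizers.** A sum of several ℓ¹-TV penalties is again an ℓ¹-TV penalty, so it remains subject to the lower bound $cM_1$. The infimal convolution of suitably chosen penalties from the same family is optimal in order among all convex regularizers on $\Sigma$.

**Constants and adaptivity.** We have not optimized the constants or tested the model numerically. The lower bounds concern regularizers fixed before the data are seen, and do not address weights chosen from the measurements.

**Learned solvers.** The iteration in Remark 3 uses the same two nonlinearities as the learned solver of [12], arranged in $J$ parallel channels. It can be unrolled in the same way. The depth needed to retain the guarantee of Theorem 3.2 is not determined here.
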